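# Martingale Noise Can Be Exponentially Harder than Independent Noise in Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum methods find critical points under heavy-tailed noise whenever gradients are measured in a $(2,C)$-smooth norm, and their analysis only needs the noise to be a martingale difference sequence. We show that in this generality no algorithm can avoid paying for $C$. For every $a\in(0,1)$ and all large $C$, we construct a $(2,C)$-smooth norm in which martingale noise forces every randomized algorithm to use $\Omega(C^{1-a})$ times the Euclidean number of gradients. In the same norm, a factor $O_a(\log C)$ suffices under independent noise. A factor $O(C)$ always suffices, so the lower bound is nearly tight. The results hold for every moment $\mathfrak p\in(1,2]$ and for both smooth and second-order smooth losses. The separation already appears in mean estimation, where it applies to all estimators, linear or not.

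## 1 Momentum and Smooth Norms

Stochastic first-order methods look for an $\epsilon$-critical point of a loss $F$, meaning a point with $\|\nabla F(w)\|_\star\le\epsilon$, using unbiased gradient estimates $g_t$. Two meanings of "unbiased" are common. In the *i.i.d. model*, $g_t=g(w_t,z_t)$ for independent examples $z_t$. In the *martingale model*, one only assumes
$$\mathbb E[g_t\mid\text{the past}]=\nabla F(w_t).$$
Most convergence proofs use only the second property, so the models are often treated as interchangeable.

The analysis of Cutkosky and Mehta [7] is of this kind. For gradients with bounded $\mathfrak p$th moments, they combine clipping, momentum and normalization to reach a critical point in $\tilde O(\epsilon^{-\frac{3\mathfrak p-2}{\mathfrak p-1}})$ steps, or $\tilde O(\epsilon^{-\frac{5\mathfrak p-3}{2\mathfrak p-2}})$ steps if the Hessian is Lipschitz. They allow any $(2,C)$-smooth dual norm, at a cost polynomial in $C$. Their theorems are stated for i.i.d. examples, but the proofs work unchanged in the martingale model. Whitehouse et al. [16] use the same geometric assumption to estimate the common conditional mean of a dependent sequence.

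It is not clear that smoothness should be needed. Averages of independent vectors are controlled by the Rademacher type of the norm, a strictly weaker property [9, 12]. Smoothness does govern averages of martingales [11, 13] and regret in online learning [14]. However, an algorithm is not obliged to average its gradients, and those results leave room for a better estimator.

Known oracle lower bounds do not settle the question. The bounds of [1, 2, 17] are Euclidean. Hübler et al. [8] and Zhang and Lin [18] recently proved that a dimension factor is necessary when gradients are measured in the nuclear norm. Their noise is i.i.d., and the factor they obtain is the squared type 2 constant of that norm.

We construct a norm that separates the two models, and use it in three ways.

First, we show that estimating a common conditional mean to constant accuracy takes $\Omega(C^{1-a})$ bounded observations, whereas $O_a(\log C)$ independent ones suffice. In particular, no estimator has sample complexity polynomial in the type 2 constant and the accuracy. This also gives a lower bound, with an i.i.d. oracle, on the "burn-in" period of any method that tracks the gradient along an arbitrary slow path.

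Second, we show that an optimizer pays this cost throughout its run. Under martingale noise, both rates of [7] must be multiplied by $C^{1-a}$, for every randomized algorithm.

Third, we show that the cost comes from dependence alone. A batched algorithm attains both rates with a factor $C$ under martingale noise. Under i.i.d. noise it pays only the squared type 2 constant, which is $O_a(\log C)$ for our norm.

**Paper Organization:** Section 1.1 fixes the model. Section 2 builds the norm and treats estimation. Section 3 proves the optimization lower bound, and Section 4 gives the upper bounds. The appendices contain the type estimate, which is the main technical step, and a smoothness lemma.

### 1.1 Setup and assumptions

Let $\mathcal B$ be a reflexive Banach space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_\star$. For $m\in\mathcal B^\star$, let $d(m)$ be a unit vector with $\langle m,d(m)\rangle=\|m\|_\star$. The dual is *$(2,C)$-smooth* if $\|\cdot\|_\star^2$ is Fréchet differentiable and
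$$\|f+h\|_\star^2\le\|f\|_\star^2+\langle\nabla\|f\|_\star^2,h\rangle+C\|h\|_\star^2.\tag{1}$$
Let $C_{\rm iid}$ be the squared type 2 constant: the least number such that $\mathbb E\|\sum_i\varepsilon_if_i\|_\star^2\le C_{\rm iid}\sum_i\|f_i\|_\star^2$ for all vectors $f_i$ and independent random signs $\varepsilon_i$. Inequality (1) implies $C_{\rm iid}\le C$.

The loss satisfies $F(0)-\inf F\le\Delta$. Its gradient is $L$-Lipschitz from $\mathcal B$ to $\mathcal B^\star$, and its Hessian is $\rho$-Lipschitz in the corresponding operator norm. Setting $\rho=\infty$ removes the assumption on the Hessian.

A *martingale oracle* answers the query $w_t$ with a vector $g_t$. For some filtration in which $w_t$ is $\mathcal F_{t-1}$-measurable and $g_t$ is $\mathcal F_t$-measurable, it satisfies
$$\mathbb E_{t-1}g_t=\nabla F(w_t),\qquad\mathbb E_{t-1}\|g_t\|_\star^{\mathfrak p}\le G^{\mathfrak p},\qquad\mathbb E_{t-1}\|g_t-\nabla F(w_t)\|_\star^{\mathfrak p}\le G^{\mathfrak p}.\tag{2}$$
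It is an *i.i.d. oracle* if also $g_t=g(w_t,z_t)$ with fresh i.i.d. $z_t$. Function values are not observed. We write $N_{\rm mart}$ and $N_{\rm iid}$ for the fewest queries with which a randomized algorithm outputs an $\epsilon$-critical point with probability at least $1/2$, for all such losses and oracles.

Put $\mathfrak q=\mathfrak p/(\mathfrak p-1)\ge2$ and
$$T_\epsilon=\min\left\{\frac{\Delta L}{\epsilon^2},\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\right\},\qquad\Gamma=T_\epsilon\left(\frac G\epsilon\right)^{\mathfrak q}.$$
The two branches of $\Gamma$ are the two rates of [7]. The letter $K$ denotes absolute constants, and $K_{\mathfrak p}$ denotes constants depending only on $\mathfrak p$. Their values may change between occurrences.

## 2 A Norm that Forces a Long Burn-In

We need many well-separated means that can all produce the same sequence of bounded, conditionally unbiased observations. Fix $a\in(0,1)$, let $C$ be sufficiently large in terms of $a$, and set
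$$b=\lfloor C/2\rfloor,\qquad n=\lfloor b^{1-a}\rfloor,\qquad\kappa=n/b\le b^{-a}\le1/64.$$

Take the complete $b$-ary tree of depth $n$. A *labeling* $x$ assigns a positive integer to each leaf. In a random *mask* $\xi$, every internal node independently *picks* one of its children uniformly. A node is *hidden* if it or one of its ancestors is picked, and *visible* otherwise. Let $x|\xi$ be the restriction of $x$ to the visible leaves.

Let $H$ be the Hilbert space of functions from masks to $\ell_2(\{\text{partial labelings}\})$, with inner product $\langle f,h\rangle=\mathbb E_\xi\langle f(\xi),h(\xi)\rangle$ and norm $|\cdot|$. For a labeling $x$ and a non-root node $v$, define
$$u_x(\xi)=e_{x|\xi},\qquad y_{v,x}(\xi)=b\,\mathbf 1[v\text{ is picked}]\,e_{x|\xi},$$
where $e$ denotes a standard basis vector. The $u_x$ will be the means and the $y_{v,x}$ the observations. The observations are long in $H$, so we measure them in the weaker norm
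$$\|f\|_0=\max\Big\{\sup_x|\langle f,u_x\rangle|,\ |f|/\sqrt b\Big\}.$$

Let $\mathcal H=\ell_2(H)$ consist of sequences of *blocks* $f=(f_1,f_2,\dots)$, with $\|f\|_0^2=\sum_i\|f_i\|_0^2$. We identify $H$ with the first block. Finally, define
$$\|f\|_\star^2=\inf_{h\in\mathcal H}\big\{\|h\|_0^2+|f-h|^2\big\}.$$
Our dual space $\mathcal B^\star$ is $\mathcal H$ with this norm, and $\mathcal B$ is $\mathcal H$ with the norm dual to it.

**Lemma 1.** *The space $\mathcal B^\star$ is $(2,C)$-smooth, and*
$$\|f\|_0/\sqrt2\le\|f\|_\star\le\|f\|_0\le|f|\le\|f\|.\tag{3}$$
*Moreover:*

1. *The average of $y_{v,x}$ over the children $v$ of any internal node is $u_x$.*
2. *The vector $y_{v,x}$ does not depend on the labels in the subtree of $v$.*
3. *We have $\|y_{v,x}\|_\star\le1$, and $\|u_x-u_{x'}\|_\star>2/3$ for $x\ne x'$.*

*Proof.* Since $|u_x|=1$, we have $\|f\|_0\le|f|$. Hence $\|f\|_0^2\le2\|h\|_0^2+2|f-h|^2$ for all $h$. This gives the first inequality in (3). The second follows by taking $h=f$, and the last by duality.

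The function $\|\cdot\|_\star^2$ is a Moreau envelope on a Hilbert space. It is therefore differentiable and satisfies (1) with last term $|h|^2$, and $|h|^2\le2b\|h\|_\star^2\le C\|h\|_\star^2$.

Item 1 holds because exactly one child is picked. Item 2 holds because picking $v$ hides its subtree. For item 3, note that $|y_{v,x}|=\sqrt b$ and
$$\langle y_{v,x},u_{x'}\rangle=\Pr\big(x|\xi=x'|\xi\ \big|\ v\text{ is picked}\big)\in[0,1].$$
A given leaf is hidden with probability at most $\kappa$. So for $x\ne x'$ we have $\langle u_x,u_{x'}\rangle\le\kappa$, and thus $\|u_x-u_{x'}\|_0\ge1-\kappa$. ∎

The next two theorems show that this space is easy for independent samples and hard for dependent ones.

**Theorem 2.** *The space $\mathcal B^\star$ has $C_{\rm iid}\le K8^{1/a}\log C$.*

**Theorem 3.** *Let $\epsilon\le G/6$ and $N\le\frac n4\big(\frac G{6\epsilon}\big)^{\mathfrak q}$. For every randomized estimator $\hat\mu(g_1,\dots,g_N)$, there are $\mu\in\mathcal B^\star$ and a sequence satisfying (2) with constant conditional mean $\mu$ such that $\Pr(\|\hat\mu-\mu\|_\star>\epsilon)>1/2$. If $\epsilon=G/6$, the sequence is bounded by $G$.*

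Theorem 2 is proved in Appendix A. By Lemma 7 below, it implies that $K_{\mathfrak p}8^{1/a}(G/\epsilon)^{\mathfrak q}\log C$ independent samples suffice for *every* distribution on the space that obeys the moment bounds.

To see why dependence matters, note that two independent children of the root are almost always distinct. Their two observations then reveal all of $x$. A dependent sequence can instead move down a single path, so that the labels at the end of the path stay concealed.

*Proof of Theorem 3.* Let $\mu=3\epsilon u_x$ and $\theta=(6\epsilon/G)^{\mathfrak q}$. Start a walker at the root. At time $t$, draw a fresh $Z_t\sim\text{Bernoulli}(\theta)$. If $Z_t=0$, output $0$. If $Z_t=1$, move the walker to a uniformly random child $v$ and output $3\epsilon y_{v,x}/\theta$. After the walker has reached a leaf, always output $\mu$.

By Lemma 1, the conditional mean is $\mu$ and the conditional $L_{\mathfrak p}$ norm is at most $3\epsilon\theta^{-1/\mathfrak q}=G/2$. So (2) holds.

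Now draw the labels independently and uniformly from $\{1,\dots,5\}$. Draw the whole walk in advance, and let $\lambda$ be its final leaf. By Markov's inequality, $\sum_{t\le N}Z_t<n$ with probability at least $3/4$. On this event the observations do not depend on the label $x_\lambda$. That label is independent of the walk, the $Z_t$ and the other labels. Its five values give means more than $2\epsilon$ apart, so the estimator succeeds with probability at most $1/4+1/5$. The same bound holds for some fixed $x$. ∎

The burn-in result of [7, Theorem 3] shows that momentum eventually tracks $\nabla F(w_t)$. The only property of the path used in that estimate is that it is adapted and takes short steps. Any guarantee of this form needs a long burn-in, even with i.i.d. examples.

**Corollary 4.** *Let $\eta>0$, and let $\epsilon,N$ be as in Theorem 3. There is a rule choosing $w_{t+1}$ from $g_1,\dots,g_t$, with $\|w_{t+1}-w_t\|\le\eta$, that has the following property. For every estimate $m_N$ computed from $(w_t,g_t)_{t\le N}$, some linear $F$ with an i.i.d. oracle gives $\Pr(\|m_N-\nabla F(w_N)\|_\star>\epsilon)>1/2$.*

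*Proof.* Assign to the nodes $v$ distinct points $w^v$ of norm at most $\eta/2$, and let $F(w)=\langle\mu,w\rangle$. At $w^v$, the oracle uses fresh randomness to answer as in the previous proof with the walker at $v$. Elsewhere it returns $\mu$.

The path starts at $w^{\rm root}$ and moves to $w^v$ upon seeing a nonzero multiple of $y_{v,x}$. The node $v$ can be read from the set of masks on which this vector is nonzero. The observations are now those of Theorem 3. ∎

## 3 Smooth and Second-Order Smooth Losses

We next force an optimizer to solve about $T_\epsilon$ of these estimation problems in sequence.

**Theorem 5.** *In the space of Section 2, suppose that $G^2\ge\Delta L$, $T_\epsilon\ge K$ and $\epsilon\le G/(K\sqrt C)$, for a large enough absolute constant $K$. Then, for all $\mathfrak p\in(1,2]$ and $\rho\in(0,\infty]$,*
$$N_{\rm mart}\ge C^{1-a}\,\Gamma/K_{\mathfrak p}.$$

We use a chain in the style of Carmon et al. [5], slowed by rare informative answers as in [1, 17]. In those chains, a link opens when the query correlates with a secret vector. That rule fails here, because the very first observation already has $\langle y_{v,x},u_x\rangle=1$. The following gate, constructed in Appendix B, also checks that the correlation depends on each individual label.

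**Lemma 6.** *Let $\zeta=8\sqrt\kappa\log b$, which tends to $0$ as $C\to\infty$. For each labeling $x$ there is a smooth function $\psi_x:H\to[0,1]$ with these properties.*

1. *Its first three derivatives are bounded by $K$ with respect to $|\cdot|$. At every point, $\nabla\psi_x=\gamma u_x+e$ for some $0\le\gamma\le K$ and $|e|\le K\zeta$.*
2. *If $\langle u_x,h\rangle\ge3/4$ and $\|h-\gamma u_x\|_0\le1/16$ for some $|\gamma|\le\sqrt b/2$, then $\psi_x(h)=1$.*
3. *Fix $h$, a leaf $\lambda$, and the labels of all other leaves. Then $\psi_x(h)>0$ for at most $64b$ values of $x_\lambda$.*

*Proof of Theorem 5.* We work at unit scale and rescale at the end.

**The loss.** Fix a smooth $\phi:\mathbb R\to[0,4]$ with $0\le\phi'\le1$, such that $\phi'=1$ on $[-1,1]$ and $\phi'=0$ outside $[-2,2]$. Fix a smooth $\varrho$ with $\varrho(t)=t^2/2$ on $[0,1]$, with $1\le\varrho'\le2$ on $[1,\infty)$, and with $\varrho'=2$ on $[3,\infty)$.

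Given labelings $x^1,\dots,x^T$ and a point $w$ with blocks $w_i$, write
$$u_i=u_{x^i},\qquad s_i=\langle u_i,w_i\rangle,\qquad\psi_i=\psi_{x^i}(w_i),\qquad\psi_0=1.$$
Define
$$F_0(w)=R^2\varrho(|w|/R)-\sum_{i=1}^T\psi_{i-1}\,\phi(s_i).$$
Each summand involves at most two consecutive blocks and has bounded derivatives. So, with respect to $|\cdot|$, the sum has second and third derivatives bounded by $K$, and gradient bounded by $K_1\sqrt T$ for an absolute constant $K_1$.

Choose $R=K_1\sqrt T+\sqrt b$. By (3), the gradient and Hessian of $F_0$ are $K$-Lipschitz on $\mathcal B$. Also $\|\nabla F_0\|_\star\le3R$ and $F_0(0)-\inf F_0\le4T$.

**Critical points open the last gate.** We claim that
$$\|\nabla F_0(w)\|_\star\le1/50\quad\Longrightarrow\quad\psi_T=1.\tag{4}$$
The hypothesis gives $\|\nabla F_0(w)\|_0\le1/32$. If $|w|\ge R$, then $|\nabla F_0(w)|\ge\sqrt b$, which is a contradiction. So $|w|<R$, and block $i\le T$ of the gradient is
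$$w_i-\psi_{i-1}\phi'(s_i)u_i-\phi(s_{i+1})\nabla\psi_i,$$
with the last term absent for $i=T$.

For large $C$, Lemma 6(1) now gives $\|w_i-\gamma_iu_i\|_0\le1/16$ for some $\gamma_i$ with $\psi_{i-1}\phi'(s_i)\le\gamma_i\le K$. In particular $s_i\ge\gamma_i-1/16\ge-1/16$.

Suppose $\psi_{i-1}=1$. Either $s_i>1$, or else $\phi'(s_i)=1$ and hence $s_i\ge15/16$. In both cases Lemma 6(2) gives $\psi_i=1$. Induction proves (4).

**The oracle.** Each block $i\le T$ has its own walker, which starts at the root. At query $t$, draw a fresh $Z_t\sim\text{Bernoulli}(\theta)$. The current *stage* is $i=1+\lfloor\sum_{s<t}Z_s/n\rfloor$. If $Z_t=1$ and $i\le T$, walker $i$ moves to a uniformly random child $v$.

Call the query *early* if $\psi_l>0$ for some $l$ with $i\le l\le T$. If the query is early or $i>T$, the oracle returns the exact gradient.

Otherwise $\psi_l=0$ for all $l\ge i$. Since gates are nonnegative, also $\nabla\psi_l=0$ for these $l$. Thus
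$$\nabla F_0(w)=\nabla\Big[R^2\varrho(|w|/R)-\sum_{l<i}\psi_{l-1}\phi(s_l)\Big]-\phi(s_i)\nabla\psi_{i-1}-\psi_{i-1}\phi'(s_i)u_i,$$
with $u_i$ placed in block $i$. The oracle draws fresh independent bits $B_t$ and $B_t'$ with means $\phi(s_i)/4$ and $\phi'(s_i)$. It returns the expression above after the substitutions
$$\phi(s_i)\to4B_t,\qquad\phi'(s_i)\to B_t',\qquad u_i\to Z_t\,y_{v,x^i}/\theta.$$

By Lemma 1, the answer is unbiased given the algorithm's randomness and everything drawn at earlier queries. Its distance from the gradient is at most $K+Z_t/\theta$. Both conditional $L_{\mathfrak p}$ norms in (2) are therefore at most
$$3R+K+\theta^{-1/\mathfrak q}.\tag{5}$$

**Early queries are unlikely.** Consider an algorithm making $N\le nT/(4\theta)$ queries, and treat its output as query $N+1$. Draw all labels independently and uniformly from $\{1,\dots,Q\}$. Draw the walks in advance, and let $\lambda_l$ be the final leaf of walk $l$.

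Fix $l$. Condition on the algorithm's randomness, all $Z_t$, all walks, and all labels except $x^l_{\lambda_l}$. That label remains uniform.

Consider a query that is not early and is made at a stage at most $l$. By Lemma 1(2), its answer is a fixed function of the query and the two bits, and this function does not involve $x^l_{\lambda_l}$. Enumerating all bit strings therefore gives a fixed set of at most $(N+1)4^N$ points. This set contains the first early query whenever that query occurs at a stage at most $l$.

By Lemma 6(3), the probability that $\psi_l>0$ at some point of this set is at most $64b(N+1)4^N/Q$. Summing over $l$ and taking $Q$ large, we find that an early query occurs with probability less than $1/4$.

By Markov's inequality, the final stage exceeds $T$ with probability at most $1/4$. If neither event occurs, the output has $\psi_T=0$. So by (4), for some fixed labelings the output has $\|\nabla F_0\|_\star>1/50$ with probability greater than $1/2$.

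**Rescaling.** Let $F(w)=50\epsilon r\,F_0(w/r)$ with $r=K\max\{\epsilon/L,\sqrt{\epsilon/\rho}\}$, and scale the oracle accordingly. For large enough $K$, this loss has the required smoothness.

Take $\theta=(100\epsilon/G)^{\mathfrak q}$ and $T=\lfloor cT_\epsilon\rfloor$ for a small absolute constant $c$. The initial gap is at most $200\epsilon rT\le\Delta$. Since $\epsilon\sqrt T\le\sqrt{c\Delta L}\le\sqrt c\,G$, the hypotheses give $50\epsilon(3R+K)\le G/2$. So (5) yields (2). The algorithm thus needs more than $nT/(4\theta)\ge C^{1-a}\Gamma/K_{\mathfrak p}$ queries. ∎

## 4 Upper Bounds in Both Models

In this section $\mathcal B$ is arbitrary. Set $\Lambda=C$ for a martingale oracle and $\Lambda=C_{\rm iid}$ for an i.i.d. oracle. We start from the usual clipping estimate [7, 17].

**Lemma 7.** *For any $w$ and $\gamma>0$, one can use $\lceil4\Lambda(2G/\gamma)^{\mathfrak q}\rceil$ queries at $w$ to form an estimate $\hat g(w,\gamma)$ with $\mathbb E\|\hat g(w,\gamma)-\nabla F(w)\|_\star\le\gamma$.*

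*Proof.* Clip each answer to norm $\tau=G(2G/\gamma)^{1/(\mathfrak p-1)}$ and average. Each clipped answer has conditional bias at most $G^{\mathfrak p}\tau^{1-\mathfrak p}=\gamma/2$. Its second moment is at most
$$V=G^{\mathfrak p}\tau^{2-\mathfrak p}=(\gamma/2)^2(2G/\gamma)^{\mathfrak q}.$$
The sum of $B$ conditionally centered clipped answers has second moment at most $4\Lambda BV$. For martingales this follows by iterating (1), and for independent answers it follows by symmetrization. The stated batch size makes the random part of the error at most $\gamma/2$ in expectation. ∎

To use the Hessian assumption, we apply implicit gradient transport [3, 6]. Running it as a moving average would require martingale concentration even for i.i.d. examples. We therefore run it along a binary tree of time steps, a schedule that has been used for variance reduction in private optimization [4].

> **Algorithm 1: Dyadic gradient transport with clipping**
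>
> Set $\gamma=\epsilon/50$, $\eta=\gamma/L$ and $w_0=0$.
> Let $k\ge0$ be the largest integer with $\rho(2^k\eta)^2\le\gamma$, or $k=0$ if there is none.
> Set $J=\lceil\Delta/(\gamma2^k\eta)\rceil$. For $t=0,\dots,J2^k-1$:
>
> 1. If $2^k$ divides $t$, set $m_t=\hat g(w_t,\gamma)$.
> 2. Otherwise, let $2^{k-\ell}$ be the largest power of two dividing $t$. Put $t'=t-2^{k-\ell}$ and $\tilde w_t=w_{t'}+2^\ell(w_t-w_{t'})$. Set $m_t=(1-2^{-\ell})m_{t'}+2^{-\ell}\hat g(\tilde w_t,2^{3\ell/4}\gamma)$.
> 3. Set $w_{t+1}=w_t-\eta\,d(m_t)$.
>
> Output $w_t$ for a uniformly random $t<J2^k$.

**Theorem 8.** *If $G^2\ge\Delta L$ and $T_\epsilon\ge1$, Algorithm 1 uses at most $K_{\mathfrak p}\Lambda\Gamma$ queries and outputs an $\epsilon$-critical point with probability at least $2/3$.*

*Proof.* In step 2, we have $w_t=(1-2^{-\ell})w_{t'}+2^{-\ell}\tilde w_t$ and $\|\tilde w_t-w_{t'}\|\le2^k\eta$. When both gradients are expanded around $w_t$, the Hessian terms cancel, leaving
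$$\big\|\nabla F(w_t)-(1-2^{-\ell})\nabla F(w_{t'})-2^{-\ell}\nabla F(\tilde w_t)\big\|_\star\le2^{-\ell}\rho(2^k\eta)^2/2\le2^{-\ell}\gamma/2.$$
Following $t\mapsto t'$ back to a multiple of $2^k$ uses each $\ell$ at most once. The triangle inequality gives
$$\mathbb E\|m_t-\nabla F(w_t)\|_\star\le\gamma\sum_{\ell\ge0}2^{-\ell/4}+\gamma/2\le7\gamma.$$
By [7, Lemma 1], each step satisfies
$$F(w_{t+1})\le F(w_t)-\eta\|\nabla F(w_t)\|_\star+2\eta\|m_t-\nabla F(w_t)\|_\star+L\eta^2/2.$$
Summing shows that the output has expected gradient norm at most $16\gamma<\epsilon/3$. Markov's inequality gives the success probability.

Since $\mathfrak q\ge2$, each group of $2^k$ steps costs at most
$$\sum_{\ell=0}^k2^\ell\Big(1+4\Lambda(2G/\gamma)^{\mathfrak q}2^{-3\ell/2}\Big)\le2^{k+1}+K_{\mathfrak p}\Lambda(G/\epsilon)^{\mathfrak q}$$
queries. Finally, the hypotheses give $J\le KT_\epsilon$ and $J2^k\le K\Delta L/\epsilon^2\le K(G/\epsilon)^{\mathfrak q}$. ∎

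Theorems 2, 5 and 8 together give the separation.

**Corollary 9.** *For every $a\in(0,1)$ and all sufficiently large $C$, there is a Banach space with $(2,C)$-smooth dual in which the following holds. For all $\mathfrak p\in(1,2]$, $\rho\in(0,\infty]$, $G^2\ge\Delta L$ and all sufficiently small $\epsilon$,*
$$N_{\rm iid}\le K_{\mathfrak p}8^{1/a}(\log C)\,\Gamma,\qquad C^{1-a}\,\Gamma/K_{\mathfrak p}\le N_{\rm mart}\le K_{\mathfrak p}\,C\,\Gamma.$$

## 5 Conclusion

Under the assumptions that the proofs of [7] use, both exponents of $\epsilon$ are optimal, and the best possible dependence on the norm is $C^{1-o(1)}$. Replacing smoothness by Rademacher type is possible with independent examples, and impossible with conditionally unbiased ones.

Our norm is built for the purpose, and the hard instances have very large dimension. We claim no such gap for familiar norms. The results concern gradient-only oracles and constant success probability. We leave open whether the factor $C^a$ can be removed, and whether some fixed space has different exponents of $\epsilon$ in the two models.

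## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.

[3] S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, N. Le Roux. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.

[4] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[6] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

[7] A. Cutkosky, H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*, 2021.

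[8] F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560.

[9] R. C. James. Nonreflexive spaces of type 2. *Israel J. Math.*, 1978.

[10] S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*, 1993.

[11] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.

[12] G. Pisier, Q. Xu. Random series in the real interpolation spaces between the spaces $v_p$. *Geometrical Aspects of Functional Analysis*, 1987.

[13] A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 2015.

[14] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

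[16] J. Whitehouse, B. Chugg, D. Martinez-Taboada, A. Ramdas. Nonasymptotic heavy-tailed mean estimation in smooth Banach spaces. arXiv:2411.11271.

[17] J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

[18] J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

## A Proof of Theorem 2

The norm $\|\cdot\|_0$ takes a supremum over infinitely many labelings. We show that any fixed collection of test vectors can distinguish only a few of them.

A *rooted set* is a set of nodes closed under taking ancestors. Its *tips* are its nodes that have no child in it, and its *shape* is its isomorphism type as a rooted tree. The *side nodes* of $v$ are the siblings of $v$ and the siblings of its ancestors.

If every node of a rooted set has at most $r$ side nodes in the set, then the set has at most $2^r$ tips. Indeed, a uniform random descent within the set reaches each tip with probability at least $2^{-r}$, because $1/j\ge2^{-(j-1)}$ for integers $j\ge1$.

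Write $x_v$ for the restriction of $x$ to the subtree of $v$. For labelings $c$ and $x$, define
$$D(c,x)=\{v:c_v\ne x_v\},\qquad D_r(c,x)=\{v\in D(c,x):\sigma_v(c,x)\le r\},$$
where $\sigma_v(c,x)$ counts the side nodes of $v$ in $D(c,x)$. For each $v$, the function $\sigma_v$ satisfies the triangle inequality.

The set $D_r$ is rooted and has at most $2^r$ tips. If $v$ has $j$ children in $D$, each of them has side count $\sigma_v+j-1$. So $D_r$ contains *all or none* of these children.

Let $P_r(c,x)$ be the probability that all tips of $D_r(c,x)$ are hidden, with $P_r(x,x)=1$. By the symmetry of the mask, it depends only on the shape of $D_r(c,x)$.

**Lemma 10.** *For all $c,x$ and $r\ge0$, we have $0\le\langle u_c,u_x\rangle-P_r(c,x)\le\kappa^r$.*

*Proof.* Assume $c\ne x$. The inner product is the probability that all leaves in $D$ are hidden. By the all-or-none property, each such leaf lies in the subtree of a tip of $D_r$. This proves the first inequality.

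A *cut* is a set $J$ of non-root nodes of $D$ that meets each root-to-leaf path in $D$ exactly once. If all leaves in $D$ are hidden, the topmost picked nodes of $D$ form a cut $J$.

For $v\in J$, each side node of $v$ in $D$ has another member of $J$ in its subtree. Hence $\sigma_v\le|J|-1$. If $|J|\le r+1$, it follows that $J\subseteq D_r$, and so all tips of $D_r$ are hidden. The difference in the lemma is therefore at most
$$\sum_{\text{cuts }J:\ |J|>r+1}b^{-|J|}\le\kappa^r\sum_{\text{cuts }J}n^{-|J|}.$$

For a non-root $v\in D$, let $W_v$ be the sum of $n^{-|J|}$ over the cuts of the part of $D$ rooted at $v$, now allowing $J=\{v\}$. At a leaf, $W_v=1/n$. Otherwise $W_v=1/n+\prod_{v'}W_{v'}$, where the product is over the children of $v$ in $D$ and is nonempty. By induction, $W_v\le(j+1)/n\le1$ at height $j\le n-1$. The sum over all cuts is a product of such numbers, so it is at most $1$. ∎

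**Lemma 11.** *Fix labelings $c^1,\dots,c^M$. As $x$ varies, the vector $(P_r(c^i,x))_{i\le M}$ takes at most $\exp(K8^r\log(bM))$ values.*

*Proof.* We give a short record of $x$ that determines the shape of every $D_r(c^i,x)$. We may assume that $x$ is none of the $c^i$.

Let $\Sigma$ consist of the root and all the sets $D_{2r}(c^i,c^j)$. It is rooted, does not depend on $x$, and has at most $M^24^r(n+1)$ nodes. The triangle inequality for $\sigma_v$ gives
$$v\in D_r(c^i,x)\cap D_r(c^j,x),\quad v\notin\Sigma\qquad\Longrightarrow\qquad c^i_v=c^j_v.\tag{6}$$

Call $v$ *new* if $x_v\ne c^i_v$ for all $i$. Let $V$ be the set of new nodes in $\Sigma$ that have a child in some $D_r(c^i,x)$. This set is rooted. New nodes lie in every $D(c^i,x)$, so each node of $V$ has at most $r$ side nodes in $V$. Thus $V$ has at most $2^r$ tips.

**The record.** For each tip $v$ of $V$, record $v$ and an index $i$ such that $v$ has a child in $D_r(c^i,x)$. Among the side nodes and children of $v$, at most $r+1$ lie in $D(c^i,x)$. Record each such node $v'$, together with the following data.

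- If $v'$ is not new, record an index $j$ with $x_{v'}=c^j_{v'}$.
- If $v'$ is new, record that fact.
- If $v'$ is new, lies outside $\Sigma$, and belongs to some $D_r(c^j,x)$, choose such a $j$ with $\sigma_{v'}(c^j,x)$ smallest. Record the shape of the part of $D_r(c^j,x)$ rooted at $v'$.

The record determines $V$. Every child $v'$ of a node in $V$ either lies in $V$, or is a side node or child of a tip of $V$. So for every such $v'$, the record either determines $x_{v'}$ or shows that $v'$ is new.

**Decoding.** Fix $i$ and explore $D_r(c^i,x)$ from the root, which is new and lies in $\Sigma$. We keep track of $\sigma_v(c^i,x)$. At each node $v$ reached, one of four cases applies.

1. If $v\in V$, we know which of its children lie in $D(c^i,x)$. We compute their side counts and continue to those in $D_r(c^i,x)$.
2. If $v$ is not new, we know $x_v$ and can compute everything below $v$.
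3. If $v$ is new and in $\Sigma\setminus V$, it is a tip of $D_r(c^i,x)$.
4. If $v$ is new and outside $\Sigma$, a shape was recorded at $v$ for some index $j$. By (6), the sets $D(c^i,x)$ and $D(c^j,x)$ agree below $v$. We keep the nodes whose side count within the recorded shape is at most $r-\sigma_v(c^i,x)$. This is correct by the choice of $j$ and the all-or-none property.

**Counting.** A shape is determined by the depths of its tips, listed from left to right, and the depths of the lowest common ancestors of consecutive tips. So each recorded shape has at most $(n+2)^{2^{r+1}}$ possibilities.

The record has at most $2^r(r+2)$ entries. Each consists of a node of $\Sigma$ or a child of one, a flag, and at most one index or shape. The logarithm of the number of records is thus at most
$$K2^r(r+2)\big(\log(bM|\Sigma|)+2^r\log(n+2)\big)\le K8^r\log(bM).\qquad∎$$

*Proof of Theorem 2.* The type inequality passes to $\ell_2$-sums with the same constant, and (3) costs a factor of $2$. So it suffices to treat $\|\cdot\|_0$ on $H$.

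Let $f_1,\dots,f_m\in H$ satisfy $\sum_j\|f_j\|_0^2=1$. Define $A:H\to\mathbb R^m$ by $Ah=(\langle f_j,h\rangle)_j$. Then $\|A\|_{\rm HS}^2\le b$, the set $U=\{Au_x\}_x$ lies in the Euclidean unit ball, and
$$\mathbb E\Big\|\sum_j\varepsilon_jf_j\Big\|_0^2\le1+\mathbb E\sup_{z\in U}\langle\varepsilon,z\rangle^2.$$

To cover $U$, fix $\tau\in(0,1]$ and apply matching pursuit [10]. Start from $A_0=A$. As long as some labeling $c^i$ gives a vector $z_i=A_{i-1}u_{c^i}$ with $|z_i|>\tau$, set
$$A_ih=A_{i-1}h-z_i\langle u_{c^i},h\rangle.$$
Each step lowers the squared Hilbert–Schmidt norm by $|z_i|^2$. The process therefore stops after $M\le b/\tau^2$ steps, with $\sum_i|z_i|\le b/\tau$ and
$$\Big|Au_x-\sum_{i\le M}z_i\langle u_{c^i},u_x\rangle\Big|\le\tau\qquad\text{for all }x.$$

Take $r=\lceil\log(b/\tau^2)/(a\log b)\rceil$, so that $\kappa^r\le\tau^2/b$. By Lemma 10, every $Au_x$ is within $2\tau$ of $\sum_iz_iP_r(c^i,x)$. Since $b^a\ge64$, we also have $8^r\le8^{1+1/a}/\tau$. Lemma 11 then bounds the Euclidean covering numbers of $U$:
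$$\log\mathcal N(U,2\tau)\le K8^{1/a}\tau^{-1}\log(b/\tau).$$
Dudley's inequality for a subset of the unit ball, in the second-moment form obtained by integrating its tail bound [15, Section 8.1], now gives
$$\Big(\mathbb E\sup_{z\in U}\langle\varepsilon,z\rangle^2\Big)^{1/2}\le K+K\int_0^1\sqrt{\log\mathcal N(U,\tau)}\,d\tau\le K\sqrt{8^{1/a}\log b}.\qquad∎$$

## B Proof of Lemma 6

For a node $v$ of depth $j$, let $\pi_v=(1-1/b)^j\ge1-\kappa$ be the probability that it is visible. Put $I_v=\mathbf 1[v\text{ is visible}]/\pi_v$. Writing $v^-$ for the parent of $v$, define the linear functionals
$$S_v(h)=\langle(1-I_v)u_x,h\rangle,\qquad A_v(h)=S_v(h)-S_{v^-}(h).$$
Then $S_{\rm root}=0$, and $S_v(u_x)=0$ because $\mathbb EI_v=1$. We need three estimates:
$$|S_v(h)|\le\sqrt{2\kappa}\,|h|,\qquad\sum_vA_v(h)^2\le2|h|^2/b,\qquad|S_v(h)|\le2\|h\|_0.\tag{7}$$

The first holds because $\mathbb E(1-I_v)^2=1/\pi_v-1\le2\kappa$.

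For the second, write
$$I_{v^-}-I_v=I_{v^-}\,\frac{\mathbf 1[v\text{ is picked}]-1/b}{1-1/b}.$$
For two nodes with different parents, these variables are orthogonal: average over the pick of a parent of maximal depth. For the children of one parent, at depth $j$, the Gram matrix has entries $(1-1/b)^{-j-1}(\mathbf 1[v=v']/b-1/b^2)$. Its operator norm is at most $2/b$, which proves the estimate.

For the third, let $x^{(k)}$ be $x$ with every leaf in the subtree of $v$ relabeled $k$. If $v$ is hidden, then $x^{(k)}|\xi=x|\xi$. If $v$ is visible, so is some leaf in its subtree, and the restrictions $x^{(k)}|\xi$ are all different. Hence $u_{x^{(k)}}$ converges weakly to $\mathbf 1[v\text{ is hidden}]u_x$. The inner product of this limit with $h$ is therefore at most $\|h\|_0$ in absolute value. Now use
$$1-I_v=\mathbf 1[v\text{ is hidden}]/\pi_v-(1/\pi_v-1).$$

**The gate.** Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set $\beta=8\log b$, so that $\zeta=\beta\sqrt\kappa$. Define
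$$\omega_v(h)=e^{\beta(S_v(h)-1/8)},\qquad\Phi(h)=\frac{|h|^2}b+\sum_{v\ne\rm root}\omega_v(h)A_v(h)^2,$$
$$\psi_x(h)=\chi\big(4\langle u_x,h\rangle-2\big)\,\chi\big(2-\Phi(h)\big).$$

We first claim that
$$\Phi(h)\le2\quad\Longrightarrow\quad\max_v\omega_v(h)\le6\zeta^2b\quad\text{and}\quad\max_vS_v(h)\le1/4.\tag{8}$$
Let $v^*$ maximize $S_v(h)$, with value $S^*$. If $S^*<1/\beta$, the claim is immediate.

Otherwise, take the last ancestor of $v^*$ with $S_v\le S^*-1/\beta$. The nodes after it on the path to $v^*$ have $\omega_v\ge\omega_{v^*}/e$, and their $A_v$ sum to at least $1/\beta$. There are at most $n$ of them, so Cauchy–Schwarz gives $2\ge\omega_{v^*}/(en\beta^2)$. Thus $\omega_{v^*}\le6n\beta^2=6\zeta^2b$. For large $C$ this is at most $b$, which gives $S^*\le1/4$.

**Item 1.** Suppose $\Phi(h)\le2$, and let $|h'|=1$. Put $\dot A_v=A_v(h')$ and $\dot S_v=\beta S_v(h')$. The $k$th derivative of the sum in $\Phi$ along $h'$ is
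$$\sum_v\omega_v\Big(\dot S_v^kA_v^2+2k\,\dot S_v^{k-1}A_v\dot A_v+k(k-1)\dot S_v^{k-2}\dot A_v^2\Big),$$
with the last term absent for $k=1$. By (7) and (8),
$$\sum_v\omega_vA_v^2\le2,\qquad\sum_v\omega_v\dot A_v^2\le12\zeta^2,\qquad|\dot S_v|\le\sqrt2\,\zeta.$$
Cauchy–Schwarz bounds this derivative by $K\zeta^k$ for $k=1,2,3$. The same bound holds for the term $|h|^2/b$, since $|h|^2\le2b$ and $\zeta\ge b^{-1/2}$. Polarization extends the bounds to mixed derivatives.

On the open set $\{\Phi>2\}$ the gate vanishes. The chain rule now proves item 1, with $\gamma u_x$ coming from the first factor of $\psi_x$ and $e$ from the second.

**Item 2.** The functionals $S_v$ and $A_v$ vanish on $u_x$. Applying (7) to $h-\gamma u_x$ gives $\omega_v(h)\le1$ and $\sum_vA_v(h)^2\le1/128$. Also $|h|\le9\sqrt b/16$. So $\Phi(h)\le1$, and both factors of $\psi_x(h)$ equal $1$.

**Item 3.** If $\psi_x(h)>0$, then $\langle u_x,h\rangle>1/2$ and $|h|^2\le2b$. By (8),
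$$\langle I_\lambda u_x,h\rangle=\langle u_x,h\rangle-S_\lambda(h)>1/4.$$
For different values of $x_\lambda$, the vectors $I_\lambda u_x$ are orthogonal and have squared norm at most $2$. By Bessel's inequality, at most $64b$ of them can satisfy this inequality. ∎
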